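# Learning Robust Optimal Decisions Under Strategic Behavior: Minimax Rates and a Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

A published decision rule can be gamed through actions that its designer never considered. Tang, Ho and Liu (2021) model this by letting the decision maker know only some of an agent's actions and judging a rule by its worst case. They assume that she knows what every feature profile is worth to her. In machine learning this utility is estimated, and unknown actions let agents reach the errors in the estimate. We ask whether the robust optimum can still be attained.

In our model $T$ agents arrive in turn, each best responds to the current rule, and the decision maker observes his features and a noisy outcome. Her utility lies in a known class. If this class has pseudo-dimension $d$ and she knows one action, her total shortfall from the robust optimum is $O(d\log(eT/d))$, which is tight. With $K\ge2$ known actions it is $O(\sqrt{KT}+Kd\log(eT/d))$, which for $T\ge Kd$ is tight up to the logarithm. Unknown actions and the complexity of the utility therefore affect only the lower-order term. For an arbitrary class and finitely many known actions of positive cost, the shortfall is $o(T)$ if and only if a one-sided uniform law of large numbers holds under the known actions.

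## 1 Introduction

Consider a teacher who announces how exams and homework will be combined into a grade. She knows that students can study. They may also have ways of producing scores that she has never heard of. Tang, Ho and Liu (2021), following Carroll (2015), propose that she choose the rule with the best worst-case performance over all such unknown actions.

Their teacher knows a function $h$ that gives the true worth of each profile of scores. This removes much of the difficulty of gaming, since she can simply reward $h$. A real teacher does not know which profiles reflect mastery. She must infer this from noisy outcomes, such as performance in the next course. A grade based on her estimate invites students to find profiles that it overrates. These profiles may be absent from her data, and the new data she receives are chosen by the students who are gaming her.

We study this problem, in which both the actions and the utility are unknown. Our benchmark is $V^*(h)$, the best worst-case utility of a decision maker who knows $h$. *Regret* is the total shortfall from this benchmark over $T$ agents.

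**Our contribution** Training once can fail badly. For a class of linear classifiers in the plane, no amount of labeled data from the known action yields a nearly robust optimal rule (Section 3.4). If the rule can be revised, however, learning costs very little. For utility classes of pseudo-dimension $d\le T$ we prove the following bounds. The lower bounds hold for worst-case instances.

| Known actions | Regret | Lower bound |
|---|---|---|
| One | $O(d\log(eT/d))$ | $\Omega(d\log(eT/d))$ |
| $K\ge2$ | $O(\sqrt{KT}+Kd\log(eT/d))$ | $\Omega(\sqrt{KT}+Kd)$ for $T\ge Kd$ |
| Any set dominated by a measure of mass $C$ | $O(\sqrt{CdT\log(eT/d)})$ | |

The unknown actions are unrestricted and may change adversarially from agent to agent. The logarithmic rate holds with noisy outcomes and needs no margin or gap. The term $\sqrt{KT}$ is the regret of an ordinary $K$-armed bandit. For linear utilities with bounded parameters, the first two rates are attained by clipped linear rules computed from a convex program.

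We then determine exactly when learning is possible, for any class and any finite set of known actions with positive costs. Replace each known action by an i.i.d. sample from it. Regret is sublinear if and only if the resulting loss in $V^*(h)$ vanishes, uniformly in $h$, as the samples grow. This criterion involves neither incentives nor a sequential complexity measure.

### 1.1 Related Work

Robustness to unknown actions originates with Carroll (2015). Later work treats randomized contracts (Kambhampati, 2023; Peng and Tang, 2024), data from past contracts (Antic and Georgiadis, 2022) and populations (Vairo, 2025). In these papers, as in Tang et al. (2021), the designer knows the value of each observable outcome. To our knowledge, the rates and the characterization above are the first for this model when that value must be learned.

Strategic classification (Hardt et al., 2016) has been studied with unknown costs or manipulation sets (Dong et al., 2018; Chen et al., 2020; Shao et al., 2023; Cohen et al., 2024; Rosenfeld and Rosenfeld, 2024). These works aim at accuracy and impose structure on the manipulations. Shavit et al. (2020) maximize outcomes within a linear model. We allow arbitrary extra actions and compete with the worst-case optimum. Regret against the value of a game also appears in O'Donoghue et al. (2021), who obtain $\sqrt T$-type bounds for finite matrices. Hanneke et al. (2018) and Dann et al. (2026) study the repeated repair of a model against its exploits in other settings.

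Several of our tools come from elsewhere.

- Favoring hypotheses of high value goes back to Kumar and Becker (1982); see also Zhang (2022).
- Lowering an estimate where the optimizer goes is the idea of conservative Q-learning (Kumar et al., 2020).
- Goel et al. (2023) showed that abstaining on a set that is small under a known distribution replaces the Littlestone dimension by the VC dimension. Blanchard et al. (2026) obtained the optimal $O(d\log T)$ bound for that problem with weighted shattering potentials. Our trusted region adapts this idea.
- The mass $C$ is the coverability coefficient of Xie et al. (2023).
- The backward induction in Section 4 is in the spirit of Rakhlin et al. (2012). One-sided uniform convergence is the criterion of Vapnik and Chervonenkis (1991) for consistency of empirical risk minimization.

## 2 A Model of Learning Robust Strategic Decisions

Features lie in a measurable space $\mathcal X$, and we write $F[g]=\int g\,dF$. The decision maker's utility $h:\mathcal X\to[0,1]$ is an unknown member of a known class $\mathcal H$. There is a worthless profile $\varnothing\in\mathcal X$, with $h(\varnothing)=0$ for all $h\in\mathcal H$. The *pseudo-dimension* of $\mathcal H$ is the VC dimension of the sets $\{(x,s):h(x)\ge s\}$.

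We assume that suprema over $\mathcal H$ are measurable and that near-maximizers can be selected measurably, as holds for countable $\mathcal H$. Like Tang et al., we assume that best responses exist.

**Action set** An action $a=(F_a,c_a)$ consists of a distribution on $\mathcal X$ and a cost $c_a\ge0$. The decision maker knows a set $\mathcal A_d$ of actions, with costs in $[0,1]$, that every agent can take.

**Decision rule** A rule is a function $f:\mathcal X\to[0,1]$. An agent maximizes $F_a[f]-c_a$ over his actions. Scores cost the decision maker nothing.

Nature first fixes $h\in\mathcal H$. Each round $t=1,\dots,T$ then has three steps.

1. The decision maker publishes $f_t$.
2. A new agent with action set $\mathcal A_t\supseteq\mathcal A_d$ chooses a best response, with distribution $Q_t$. The set $\mathcal A_t$ and the tie-breaking may depend on $h$, the history and $f_t$.
3. She observes $x_t\sim Q_t$ and an outcome $y_t\in[0,1]$ whose mean, given everything before it, is $h(x_t)$.

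Since costs are nonnegative,

$$Q_t[f_t]\ge F_a[f_t]-c_a\qquad\text{for all }a\in\mathcal A_d. \tag{1}$$

**Robustness and regret** The guarantee of a rule is the infimum of $Q[h]$ over best responses $Q$ in all supersets of $\mathcal A_d$. Let $V^*(h)$ be the supremum of this guarantee over all rules. The regret of a policy is

$$T\,V^*(h)-\mathbb E\sum_{t=1}^Ty_t .$$

The minimax regret $R_T$ is the infimum, over randomized policies, of the worst regret over $h$, action sets, tie-breaking and noise.

## 3 Main results: The Robust Optimum Can Be Learned

**Theorem 1.** *Let $\mathcal H$ have pseudo-dimension at most $d$, where $1\le d\le T$, and put $\Lambda=3d\log\lceil T/d\rceil+8d$.*

1. *If $|\mathcal A_d|=1$, then $R_T\le 8\Lambda+d$.*
2. *If $|\mathcal A_d|=K$, then $R_T\le4\sqrt{KT}+K(8\Lambda+d+1)$.*
3. *If a measure $\nu$ of total mass $C$ satisfies $F_a\le\nu$ for all $a\in\mathcal A_d$, then $R_T\le12\sqrt{C\Lambda T}$.*

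Part 3 covers infinite sets of known actions. For finite $\mathcal X$ one can always take $C=|\mathcal X|$.

The proof has three steps. We first compute $V^*$. We then learn a proxy for $h$ whose robust value is high and which rarely overrates the profiles that agents produce. Finally, we publish the robust optimal rule for the proxy.

### 3.1 Characterizing the robust optimum $V^*(h)$

For $g:\mathcal X\to[0,1]$ and an action $a=(F,c)$ with $c\le1$, define

$$v_a(g)=\max_{\tau\in[0,1]}\big\{F[\min(g,\tau)]-c\tau\big\}. \tag{2}$$

For a maximizer $\tau$, the *clipped rule* is $f_{a,g}=\min(1,g/\tau)$, or $0$ if $\tau=0$.

An *erasure* for $a$ is a function $r:\mathcal X\to[0,1]$ with $F[r]\le c$. To sample from $F^r$, draw $x\sim F$ and replace it by $\varnothing$ with probability $r(x)$.

**Lemma 1.** *We have $v_a(g)=\min_rF[(1-r)g]$, where $r$ ranges over erasures. Moreover:*

*(a) $v_a$ is concave, and $v_a(g)\le v_a(g')+F[(g-g')_+]$.*

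*(b) If $a\in\mathcal A_d$, every best response $Q$ to $f_{a,g}$ has $Q[g]\ge v_a(g)$.*

*(c) If $r$ is the minimizing erasure for $h\in\mathcal H$, then $F^r[h]=v_a(h)$, and $F^r[f]\ge F[f]-c$ for every rule $f$.*

*Consequently $V^*(h)=\sup_{a\in\mathcal A_d}v_a(h)$.*

The proof is in Appendix A. We call $(F^r,0)$ in (c) the *trimmed version* of $a$. It is free, and it discards the best $c$-fraction of the outcomes of $a$. We extend the notation $V^*(g)=\sup_av_a(g)$ to all $g$.

We use this lemma in place of Theorem 1 of Tang et al., which asserts that a rule affine in the features is always robust optimal. That assertion fails as stated. Take $\mathcal X=\{0,1,2\}$, $h=\mathbf 1\{x=1\}$ and known actions $(\delta_0,0),(\delta_1,\frac12)$. Then $V^*(h)=\frac12$. Under any affine rule, the free action $\frac12(\delta_0+\delta_2)$ strictly beats $(\delta_1,\frac12)$, so the guarantee is $0$. Adding a positive constant to $h$ meets their eligibility condition and preserves the gap.

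### 3.2 Learning a proxy that cannot be gamed for long

The learner takes as input a probability measure $\mu$, a function $V:\mathcal H\to[0,1]$ and a rate $\eta\in(0,\frac18]$. Put $J=\lceil T/d\rceil$, $\alpha=1/J$ and

$$L(u,y)=\eta u+\tfrac1{16}(u-y)^2 .$$

Let $S$ be an i.i.d. sequence from $\mu$ whose length is $m\ge0$ with probability $(1-\rho)\rho^m$, where $\rho=1/(1+\alpha^2)$. Two hypotheses lie in the same *cell* of $S$ if they have the same value of $\lfloor Jh(z)\rfloor$ at every $z\in S$. For a positive bounded weight $w$ on $\mathcal H$, let

$$w(B)=\sup_{h\in B}w(h),\qquad \Phi(w)=\mathbb E_S\sum_{\text{cells }B\text{ of }S}w(B).$$

Define $\Phi(w;x)$ in the same way, with $x$ appended to $S$. Starting from $w_0^+\equiv1$, the learner acts as follows in round $t$.

1. Set $w_t=w_{t-1}^+e^{\eta V}$.
2. In each cell $B$ choose $h_B$ with $w_t(h_B)\ge e^{-\alpha}w_t(B)$. Define a distribution $\pi_t$ on $\mathcal H$ by
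$$\pi_t[\psi]=\frac1{\Phi(w_t)}\,\mathbb E_S\sum_Bw_t(B)\,\psi(h_B).$$
Let $\bar h_t(x)$ and $\sigma_t^2(x)$ be the mean and variance of $h'(x)$ for $h'\sim\pi_t$.
3. Form the *trusted region* $U_t=\{x:\Phi(w_t;x)\le(1+\alpha)\Phi(w_t)\}$ and output the proxy
$$g_t=\mathbf 1_{U_t}\cdot\min\Big(1,\ \bar h_t+\frac{\sigma_t^2}{40\eta}\Big).$$
4. If $x_t\in U_t$, set $w_t^+(h')=w_t(h')e^{-L(h'(x_t),y_t)}$. Otherwise set $w_t^+=w_t$.

**Lemma 2.** *Always $\mu(U_t^c)\le\alpha$. For every sequence of observations, every $h\in\mathcal H$ and every $n\le T$,*

$$\sum_{t\le n}\big(V(h)-\pi_t[V]\big)+\sum_{t\le n}\big(g_t(x_t)-h(x_t)\big)\le\frac\Lambda\eta+\sum_{t\le n}\kappa_t\big(y_t-h(x_t)\big), \tag{3}$$

*where $\kappa_t=\mathbf 1_{U_t}(x_t)\,(\bar h_t(x_t)-h(x_t))/(8\eta)$.*

The first sum measures how far the learner understates the attainable value. The second measures how far agents succeed in gaming the proxy. The last sum has mean zero. Neither of the first two needs to be small by itself: we bound only their total, and this permits a logarithmic rate.

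*Proof Sketch.* We track $\log\Phi$, which starts at $O(d\log(eT/d))$. Step 1 raises it by about $\eta\pi_t[V]$ at most. At a trusted point, the cells nearly determine the value of a hypothesis, so step 4 behaves like exponential weights on a finite class. The squared error makes $L$ exp-concave, so $\eta$ can be a constant. Finally, the length of $S$ is geometric, so appending one more point from $\mu$ barely changes its law. Hence most points are trusted. Details are in Appendix B. □

### 3.3 Wrapping up

With one known action $a$, we run the learner with $(\mu,V,\eta)=(F_a,v_a,\frac18)$ and publish $f_{a,g_t}$. Concavity gives $v_a(g_t)\ge\pi_t[v_a]-\alpha$, so Lemma 1(b) turns (3) into a regret bound. With $K$ actions, we keep one learner per action and choose among them by an optimistic index. For part 3 we run one learner with $V=V^*$. This function need not be concave, and the variance term in $g_t$ compensates. Appendix C gives the proofs.

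**Remark 1.** Parts 1 and 2 need only that the conditional mean of $y_t$ is *at least* $h(x_t)$. The true outcome may therefore lie outside $\mathcal H$ and depend on the hidden action. The policy then competes with $V^*(h)$ for every $h\in\mathcal H$ that is a valid lower bound.

### 3.4 Illustrating examples: Linear classifiers and linear utilities

**Training once fails.** Let $\mathcal X$ be the unit circle together with $\varnothing$. The known action has uniform distribution $F$ and cost $\frac12$. For each $z$ on the circle, let $h_z(x)=\mathbf 1\{z^\top x<1\}$ on the circle and $h_z(\varnothing)=0$. Thus $z$ is the only worthless point of the circle, and $V^*(h_z)=\frac12$.

Labeled samples from $F$ almost surely reveal nothing about $z$. For any rule $f$, the set $\{z:f(z)\ge F[f]-\frac12\}$ has measure at least $\frac12$. For $z$ in this set, the free action $\delta_z$ is a best response when added, and it yields utility $0$. So for uniform $z$, any rule trained on such samples has guarantee $0$ with probability at least $\frac12$. Yet the class has pseudo-dimension 1, and Theorem 1 gives regret $O(\log T)$.

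**Clipped linear rules suffice for linear utilities.** Let $\mathcal X$ lie in the unit ball of $\mathbb R^d$, with $\varnothing=0$. Let $h_\theta(x)=\theta^\top x\in[0,1]$, where $\theta$ ranges over a compact convex set $\Theta$ with $\|\theta\|\le D$. For a known action $a$, define

$$\theta_t=\arg\min_{\theta\in\Theta}\Big\{\tfrac12\|\theta\|^2+\tfrac12\sum_{s<t}\big(\theta^\top x_s-(y_s-1)\big)^2-t\,v_a(h_\theta)\Big\}. \tag{4}$$

This convex program is ridge regression on outcomes lowered by one, with a bonus for robust value.

**Theorem 2.** *Let $\Gamma=D^2/2+2d\log(1+T/d)$. With one known action, publishing $f_{a,h_{\theta_t}}$ has regret at most $\Gamma$. With $K$ known actions, a policy that publishes only clipped linear rules has regret at most $4\sqrt{KT}+K(\Gamma+1)$.*

For $D^2=O(d)$ these are the rates of Theorem 1. The proof is in Appendix D.

## 4 The Complexity of Learning the Robust Optimum

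We first show that the rates in parts 1 and 2 of Theorem 1 are essentially optimal.

**Theorem 3.**

1. *For every $d$ there is a linear class of pseudo-dimension $d$, with one known action, such that $R_T\ge\frac d{28}\log\big(1+\frac T{23d}\big)$ for all $T$.*
2. *For $K\ge2$ and $T\ge Kd$ there is an instance with $K$ known actions and pseudo-dimension at most $d$ such that $R_T=\Omega(\sqrt{KT}+Kd)$.*

The proof is in Appendix E. For part 1, we design unknown actions that make the loss in each round equal to a squared estimation error.

We now allow an arbitrary class. Let $\mathcal A_d$ contain $K$ actions. Independently for each $a$, draw $m$ i.i.d. points from $F_a$, with empirical distribution $\hat F_a$. Put

$$\hat V_m(h)=\max_av_{(\hat F_a,c_a)}(h),\qquad \Delta_m=\mathbb E\sup_{h\in\mathcal H}\big(V^*(h)-\hat V_m(h)\big)_+ .$$

**Theorem 4.** *Suppose that $\mathcal A_d$ consists of $K$ actions with positive costs. For every class $\mathcal H$,*

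$$R_T=o(T)\quad\Longleftrightarrow\quad\Delta_m\to0 .$$

*More precisely:*

1. *For $T\ge2$ and $1\le m\le T$, we have $R_T\le T\big(\Delta_m+3K\sqrt{(\log T)/m}\big)+(K+1)m+3$.*
2. *If $0<\varepsilon\le\min_ac_a$ and $m\varepsilon^2\ge2(T+1)\log(4Km)+2\log(1/\varepsilon)$, then $R_T\ge T(\Delta_m-3\varepsilon)$. This holds even if all agents share one fixed set of $K$ unknown actions.*

Two examples show what the criterion requires. Let the known action be uniform on $[0,1]$ with cost $\frac12$. Suppose each hypothesis equals $1$ except on a finite set, where it is $0$, and every finite set is possible. Then $h$ is known almost everywhere, but $\Delta_m=\frac12$ and regret is linear. If instead $\mathcal H$ consists of the indicators of finite sets, then two-sided uniform convergence fails, but $\Delta_m=0$.

The upper bound rests on a reduction from strategic agents to erased samples. A *record* is a sequence of pairs $(a_t,x_t)\in\mathcal A_d\times\mathcal X$. An *erasure process* chooses $a_t$ and an erasure $r_t$ for $a_t$ from the record so far, and then draws $x_t\sim F_{a_t}^{r_t}$.

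**Lemma 3.** *Let $\mathcal A_d$ be finite. Let $\Psi$ map records of length $T$ measurably to $[0,1]$, and suppose that replacing any $x_t$ by $\varnothing$ never increases $\Psi$. There exist an erasure process, and a map from $a_t$ and the record so far to a rule $f_t$, with the following property. However the decision maker selects the $a_t$, and whatever the agents' action sets are, $\mathbb E\Psi$ is at least its value under the erasure process.*

*Proof Sketch of Theorem 4.* For part 1, Lemma 3 lets the decision maker obtain features that are as good as trimmed i.i.d. samples, for all $h\in\mathcal H$ at once. She uses outcomes only to choose among the known actions. For part 2, Nature secretly draws large samples, picks an $h$ that is low on them, and offers their trimmed empirical distributions for free. The decision maker sees too little of these samples to write a rule that tells them apart from the known actions. Full proofs of Lemma 3 and Theorem 4 are in Appendix F. □

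## 5 Discussions and Future Work

When rules can be revised, robustness to unknown actions does not require knowing one's utility. For finitely many costly known actions, it requires exactly a one-sided uniform convergence condition. For classes of finite pseudo-dimension and finitely many known actions, the regret beyond a bandit term is logarithmic in $T$.

The results assume that the known actions are known exactly, that each agent acts once, and that an outcome is observed for every agent. Our general policies are not computationally efficient. We have not closed the logarithmic gap in the term $Kd$, nor shown that the dependence on $d$ in part 3 of Theorem 1 is tight. It also remains open to characterize learnability for infinite sets of known actions.

## A Proof for Lemma 1

The first claim is the usual duality for conditional value-at-risk (Rockafellar and Uryasev, 2000). For every erasure $r$ and every $\tau$,

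$$F[(1-r)g]\ge F[(1-r)\min(g,\tau)]\ge F[\min(g,\tau)]-c\tau .$$

Take $\tau=\min\{s\in[0,1]:F(g>s)\le c\}$. Let $r=1$ on $\{g>\tau\}$ and $r=0$ on $\{g<\tau\}$, and give $r$ a constant value on $\{g=\tau\}$ that makes $F[r]=c$. Both inequalities then become equalities.

(a) A minimum of linear functionals is concave. Applying the minimizing erasure for $g'$ to $g$ gives the inequality.

(b) If $\tau=0$, then $v_a(g)=0$. Otherwise (1) gives $Q[g]\ge\tau Q[f_{a,g}]\ge\tau(F[f_{a,g}]-c)=v_a(g)$.

(c) The first statement holds because $h(\varnothing)=0$. For the second, $F^r[f]\ge F[(1-r)f]\ge F[f]-c$.

By (b), $V^*(h)\ge\sup_av_a(h)$. Conversely, given $f$, add to $\mathcal A_d$ the trimmed version of a best known action $a$. By (c), it is a best response and yields $v_a(h)$. □

Nature can do this in every round, so every policy has nonnegative worst-case regret.

## B Proof for Lemma 2

**The trusted region.** Appending a point refines the cells, so $\Phi(w;x)\ge\Phi(w)$. Let $\Phi_m$ be the expectation of $\sum_Bw(B)$ when $S$ has length $m$. Then

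$$\int\Phi(w;x)\,d\mu(x)=\sum_{m\ge0}(1-\rho)\rho^m\Phi_{m+1}\le\Phi(w)/\rho=(1+\alpha^2)\Phi(w).$$

Markov's inequality applied to $\Phi(w_t;x)/\Phi(w_t)-1\ge0$ gives $\mu(U_t^c)\le\alpha$.

**The initial potential.** A cell of $(z_1,\dots,z_m)$ is determined by the $mJ$ indicators $\mathbf 1\{h(z_i)\ge j/J\}$, $1\le j\le J$. By Sauer's lemma, for any $s\in(0,1]$ the number of cells is at most

$$\sum_{i\le d}\binom{mJ}i\le s^{-d}e^{smJ}.$$

Take $s=\alpha^3/4$. The expectation of $e^{m\alpha^2/4}$ over the length $m$ is $\alpha^2/(1+\alpha^2-e^{\alpha^2/4})\le2$. Therefore

$$\Phi(1)\le2(4J^3)^d. \tag{5}$$

In particular, all the potentials are finite.

**Step 1.** For each cell, $w_{t-1}^+(B)\ge w_t(h_B)e^{-\eta V(h_B)}\ge e^{-\alpha}w_t(B)e^{-\eta V(h_B)}$. Sum over cells, take expectations and apply Jensen's inequality:

$$\log\Phi(w_t)-\log\Phi(w_{t-1}^+)\le\alpha+\eta\,\pi_t[V]. \tag{6}$$

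**Step 4.** Suppose $x_t\in U_t$, and let $\phi(u)=e^{-L(u,y_t)}$. On $[0,1]$ we have $0\le L\le\frac3{16}$, $|L'|\le\frac14$ and $L''=\frac18$. Hence $\frac45\le\phi\le1$ and $\phi''=\phi\cdot(L'^2-L'')\le-\frac1{20}$. Write $\bar\phi=\mathbb E_{h'\sim\pi_t}\phi(h'(x_t))$. Taylor's theorem gives

$$\bar\phi\le\phi(\bar h_t(x_t))-\sigma_t^2(x_t)/40\le\phi(\bar h_t(x_t))\,e^{-\sigma_t^2(x_t)/40}.$$

Appending $x_t$ splits a cell $B$ into cells $B_0,B_1,\dots$, where $h_B\in B_0$. On $B_0$, the value at $x_t$ is within $\alpha$ of $h_B(x_t)$. Also $w_t(B_0)\ge e^{-\alpha}w_t(B)$. Thus

$$\begin{aligned}w_t^+(B)&\le e^\alpha w_t(B)\phi(h_B(x_t))+\sum_{j\ge1}w_t(B_j)\\&\le e^\alpha w_t(B)\phi(h_B(x_t))+\sum_{j\ge0}w_t(B_j)-e^{-\alpha}w_t(B).\end{aligned}$$

Sum over $B$ and take expectations. Since $x_t$ is trusted and $\bar\phi\ge\frac45$,

$$\frac{\Phi(w_t^+)}{\Phi(w_t)}\le e^\alpha\bar\phi+1+\alpha-e^{-\alpha}\le(e^\alpha+3\alpha)\bar\phi\le e^{4\alpha}\bar\phi .$$

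It follows that

$$\log\Phi(w_t^+)-\log\Phi(w_t)\le4\alpha-L(\bar h_t(x_t),y_t)-\sigma_t^2(x_t)/40. \tag{7}$$

**Conclusion.** Let $\sum'$ range over the rounds $t\le n$ with $x_t\in U_t$. We have

$$\log\Phi(w_n^+)\ge\log w_n^+(h)=\eta nV(h)-\sum\nolimits'L(h(x_t),y_t).$$

Combine this with (5)–(7) and $\alpha T\le d$:

$$\eta\sum_{t\le n}\big(V(h)-\pi_t[V]\big)+\sum\nolimits'\Big(L(\bar h_t(x_t),y_t)-L(h(x_t),y_t)+\frac{\sigma_t^2(x_t)}{40}\Big)\le\log\big(2(4J^3)^d\big)+5d\le\Lambda .$$

By convexity, $L(p,y)-L(q,y)\ge\eta(p-q)-(p-q)(y-q)/8$. Each term of $\sum'$ is therefore at least

$$\eta\big(g_t(x_t)-h(x_t)\big)-\eta\kappa_t\big(y_t-h(x_t)\big).$$

In the other rounds, $g_t(x_t)-h(x_t)\le0$ and $\kappa_t=0$. Dividing by $\eta$ proves (3). □

## C Proof for Theorem 1

**Part 1.** Use $(\mu,V,\eta)=(F_a,v_a,\frac18)$ and publish $f_{a,g_t}$. Since $g_t\ge\bar h_t$ on $U_t$, Lemmas 1 and 2 give

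$$Q_t[g_t]\ge v_a(g_t)\ge v_a(\bar h_t)-\alpha\ge\pi_t[v_a]-\alpha .$$

Define

$$\xi_t=\big(\pi_t[v_a]-\alpha-g_t(x_t)\big)+(1-\kappa_t)\big(h(x_t)-y_t\big).$$

Rearranging (3) gives, for all $n\le T$,

$$n\,v_a(h)-\sum_{t\le n}y_t\le8\Lambda+d+\sum_{t\le n}\xi_t. \tag{8}$$

The coefficient $\kappa_t$ is determined before $y_t$, and $|\kappa_t|\le1$. So, given the past, $\xi_t$ has nonpositive mean and lies in an interval of length $5$. This remains true under the weaker assumption of Remark 1. Taking expectations in (8) proves part 1.

**Part 2.** Keep one such learner for each $a$, and update it only in the rounds in which $a$ is selected. Let $n_a$ be the number of these rounds so far and $Y_a$ their total outcome. Put $b=2\sqrt{T/K}$ and $B=8\Lambda+d+b$. In each round select an action that maximizes the index $(Y_a+B)/n_a$, taken to be $+\infty$ if $n_a=0$.

Let $a^*$ maximize $v_a(h)$, and let $M$ be the running sum of $\xi_t$ over its rounds. By Hoeffding's lemma, $\exp(\lambda M-4\lambda^2n_{a^*})$ is a supermartingale for every $\lambda>0$. Let $Z$ be the largest value of $(M-b)_+/n_{a^*}$ over times with $n_{a^*}\ge1$, or $0$ if there are none. Ville's inequality with $\lambda=z/4$ gives $\mathbb P(Z>z)\le e^{-zb/4}$. Hence $\mathbb EZ\le4/b$.

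By (8), the index of $a^*$ is always at least $V^*(h)-Z$. So is the index of any action at the moment of its last selection. Outcomes are nonnegative, so at the end every selected action satisfies

$$Y_a+B\ge(n_a-1)(V^*(h)-Z)\ge n_a(V^*(h)-Z)-1 .$$

Sum over these actions. The regret is at most $4T/b+K(B+1)=4\sqrt{KT}+K(8\Lambda+d+1)$.

**Part 3.** If $C\Lambda>T/64$, the bound exceeds $T$. Otherwise, since $C\ge1$, the rate $\eta=\sqrt{\Lambda/(CT)}$ is at most $\frac18$. Run the learner with this rate, $\mu=\nu/C$ and $V=V^*$. Publish $f_{a,g_t}$ for an $a$ with $v_a(g_t)\ge V^*(g_t)-\alpha$.

By Lemma 1(a), $V^*(h')\le V^*(g_t)+\nu[(h'-g_t)_+]$ for every $h'$. For $s>0$ we have $(z-s)_+\le z^2/(4s)$. So at each $x\in U_t$,

$$\mathbb E_{h'\sim\pi_t}\big(h'(x)-g_t(x)\big)_+=\mathbb E_{h'\sim\pi_t}\Big(h'(x)-\bar h_t(x)-\frac{\sigma_t^2(x)}{40\eta}\Big)_+\le10\eta ,$$

which also holds when $\sigma_t^2(x)=0$. Moreover $\nu(U_t^c)\le C\alpha$. Therefore

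$$\pi_t[V^*]\le Q_t[g_t]+10\eta C+(C+1)\alpha .$$

Take expectations in (3). The regret is at most $\Lambda/\eta+10\eta CT+2Cd\le12\sqrt{C\Lambda T}$. □

## D Proof for Theorem 2

We adapt the standard analysis of regularized least squares (see Hazan et al., 2007). Write $v(\theta)=v_a(h_\theta)$ and $\ell_t(\theta)=\frac12(\theta^\top x_t-y_t+1)^2$. Let $G_t$ be the objective in (4). Put $M_t=I+\sum_{s\le t}x_sx_s^\top$, $m_t=\min_\Theta(G_t+\ell_t)$ and $m_0=0$.

Since $v$ is concave, $G_t(\theta)\ge G_t(\theta_t)+\frac12\|\theta-\theta_t\|_{M_{t-1}}^2$ on $\Theta$. The gradient of $\ell_t$ at $\theta_t$ is $x_t$ times a number in $[0,2]$, and its Hessian is $x_tx_t^\top$. Completing the square gives

$$m_t\ge G_t(\theta_t)+\ell_t(\theta_t)-2x_t^\top M_t^{-1}x_t .$$

Also $G_t(\theta_t)\ge m_{t-1}-v(\theta_t)$, and

$$\sum_{t\le n}x_t^\top M_t^{-1}x_t=\sum_{t\le n}\Big(1-\frac{\det M_{t-1}}{\det M_t}\Big)\le\log\det M_n\le d\log(1+T/d).$$

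For the true $\theta$ we have $m_n\le D^2/2+\sum_{t\le n}\ell_t(\theta)-nv(\theta)$. Hence

$$\sum_{t\le n}\big(v(\theta)-v(\theta_t)\big)+\sum_{t\le n}\big(\ell_t(\theta_t)-\ell_t(\theta)\big)\le\Gamma .$$

Let $\kappa_t=(\theta_t-\theta)^\top x_t\in[-1,1]$. By convexity, $\ell_t(\theta_t)-\ell_t(\theta)\ge\kappa_t-\kappa_t(y_t-\theta^\top x_t)$. This proves (3) with $g_t=h_{\theta_t}$, with $\pi_t$ the point mass at $h_{\theta_t}$, and with $\Gamma$ in place of $\Lambda/\eta$. Parts 1 and 2 of Appendix C now apply with $\alpha=0$ and with $\Gamma$ in place of $8\Lambda+d$. □

## E Proof for Theorem 3

All outcomes in this appendix are Bernoulli.

**Part 1.** Let $\mathcal X$ consist of the origin $\varnothing$ and the basis vectors $e_0,\dots,e_d$. Set $h_\theta(e_0)=1$ and $h_\theta(e_i)=\theta_i$, where $\theta\in[\frac14,\frac34]^d$. This class is linear and has pseudo-dimension $d$.

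The known action has cost $\frac14$. It puts mass $\frac12$ on $e_0$ and $\frac1{2d}$ on each other $e_i$. Its trimmed version $Q^\circ$ moves mass $\frac14$ from $e_0$ to $\varnothing$. Give every agent the following free actions, indexed by $u\in[\frac14,\frac34]^d$:

$$Q_u=Q^\circ+\frac1{2d}\sum_{i=1}^d\Big[(u_i-\theta_i)(\delta_{e_i}-\delta_\varnothing)-\frac{u_i^2-\theta_i^2}2(\delta_{e_0}-\delta_\varnothing)\Big].$$

These are distributions, with $Q_u(e_i)\in[\frac1{4d},\frac3{4d}]$ for $i\ge1$ and $Q_u(e_0),Q_u(\varnothing)\ge\frac18$. Direct computation gives

$$V^*(h_\theta)-Q_u[h_\theta]=\frac{\|u-\theta\|^2}{4d}.$$

The score $Q_u[f]$ is a function of $(u,f)$ plus a function of $(\theta,f)$. So its lexicographically smallest maximizer $u(f)$ does not depend on $\theta$. Since $Q_\theta=Q^\circ$, Lemma 1(c) shows that $Q_{u(f)}$ is a best response. Let the agent take it. Then $u(f_t)$ is an estimator of $\theta$ based on $t-1$ observations.

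Fix the policy's random bits. Given the past, the Fisher information about $\theta_i$ in $(x_t,y_t)$ is at most

$$\frac{4d+8\theta_i^2+8(1-\theta_i)^2}{4d^2}+\frac{3}{4d\,\theta_i(1-\theta_i)}\le\frac7d .$$

By the chain rule, $t-1$ rounds carry information at most $7(t-1)/d$.

Draw the $\theta_i$ independently with density $4\cos^2(2\pi(\theta_i-\frac12))$, whose Fisher information is $16\pi^2<158$. We apply the van Trees inequality (Gill and Levit, 1995) to each coordinate. For a smooth model and a smooth prior that vanishes at its endpoints, it bounds the Bayes squared error below by the reciprocal of the sum of the expected data information and the prior information. The average regret is therefore at least

$$\sum_{t=1}^T\frac{1}{4\,(158+7(t-1)/d)}\ge\frac d{28}\log\Big(1+\frac T{23d}\Big).$$

**Part 2.** It suffices to give one instance for each term.

*The term $\sqrt{KT}$.* Let $\mathcal X=\{\varnothing,1,\dots,K\}$, with known actions $(\delta_a,\frac12)$. The hypotheses $h_j(a)=\frac12+\varepsilon\mathbf 1\{a=j\}$ have pseudo-dimension 1. The agent has the trimmed actions $\frac12(\delta_a+\delta_\varnothing)$ and takes one that maximizes $f_t(a)$.

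Any policy yields a Bernoulli bandit algorithm: pull that arm $a$, and show the policy either $(a,\text{reward})$ or $(\varnothing,0)$ according to a fair coin. The bandit pseudo-regret is twice the policy's regret. For a suitable $\varepsilon$ of order $\sqrt{K/T}$, every algorithm has pseudo-regret $\Omega(\sqrt{KT})$ on one of these bandits (Auer et al., 2002, Theorem 5.1 and its proof).

*The term $Kd$.* Let $\mathcal X$ consist of $\varnothing$ and $K$ rows of $d$ points. Action $a$ is uniform on row $a$ and costs $\frac14$. Let $\mathcal H$ consist of the indicators of subsets of a single row, which has pseudo-dimension $d$. Nature marks each point other than $\varnothing$ independently with probability $\frac12$. She picks a uniform row $a^*$ and lets $h$ indicate its marked points. Then $\mathbb EV^*(h)\ge\frac14$.

In each round $t\le t_0=\lfloor Kd/32\rfloor$, Nature scans $\mathcal X$ in decreasing order of $f_t$, with ties in a fixed order, up to the first unmarked point $z$. She offers $(\delta_z,0)$. The agent takes it if it is a best response, and otherwise takes the first best known action.

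Call a row *exposed* once at least $d/4$ of its marked points have been scanned. If the agent takes the known action $a$, then $F_a[f_t]>f_t(z)+\frac14$. More than $d/4$ points of row $a$ then score above $z$, so the row is exposed. Hence all outcomes are zero until $a^*$ is exposed.

Consider the run in which all outcomes are set to zero. It is independent of $a^*$ and agrees with the real run until $a^*$ is exposed. In this run unscanned marks remain independent and fair, so each round scans at most one new marked point in expectation. Thus $a^*$ is exposed by round $t$ with probability at most $4t/(Kd)\le\frac18$.

The first $t_0$ rounds therefore contribute regret at least $t_0/8$. Afterwards Nature offers the trimmed known actions, and the remaining regret is nonnegative. If $Kd<32$, the first instance already gives the claim. □

## F Proofs for Lemma 3 and Theorem 4

**Proof of Lemma 3.** Set $\Psi_T=\Psi$. For a record $\omega$ of length $t-1$, define

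$$G_{\omega,a}(x)=\Psi_t(\omega,(a,x)),\qquad\Psi_{t-1}(\omega)=\min_a\ \inf_r\ F_a^r[G_{\omega,a}],$$

where $r$ ranges over erasures for $a$. By backward induction, no $\Psi_t$ increases when a point is replaced by $\varnothing$. Hence $g=G_{\omega,a}-G_{\omega,a}(\varnothing)$ takes values in $[0,1]$. By Lemma 1, the inner infimum equals $G_{\omega,a}(\varnothing)+v_a(g)$. It is attained by the quantile erasure of Appendix A, which is measurable in $\omega$.

When $a$ is selected after $\omega$, publish $f_{a,g}$. Lemma 1(b) gives $Q_t[G_{\omega,a}]\ge\Psi_{t-1}(\omega)$. So $\Psi_t$ is a submartingale and $\mathbb E\Psi\ge\Psi_0$. The erasure process that always uses the minimizing $a$ and $r$ has $\mathbb E\Psi=\Psi_0$. □

**Proof of Theorem 4, part 1.** Let $\varepsilon=K\sqrt{(\log T)/m}$. In a record, divide the rounds with $a_t=a$ into consecutive blocks of $m$, for each $a$. Call the record *good* if for every $h'\in\mathcal H$ there is an action all of whose complete blocks have $h'$-average at least $V^*(h')-\Delta_m-2\varepsilon$. The indicator $\Psi$ of good records satisfies the hypothesis of Lemma 3.

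We first show that every erasure process produces a good record with probability at least $1-2/T$. Realize the process by reading points, before erasure, from $K$ independent i.i.d. streams. Divide each stream into $\lfloor T/m\rfloor$ blocks. We exclude two events.

- For each choice of one block per stream, $\sup_{h'}(V^*(h')-\hat V_m(h'))_+$ has mean $\Delta_m$. By (2), changing one point changes it by at most $1/m$. By McDiarmid's inequality, it exceeds $\Delta_m+\varepsilon$ for some choice with probability at most $T^Ke^{-2m\varepsilon^2/K}\le1/T$.
- Given the past, each point read from stream $a$ is erased with probability at most $c_a$. By the Azuma–Hoeffding inequality, some block of some action $a$ suffers more than $(c_a+\varepsilon)m$ erasures with probability at most $KTe^{-2m\varepsilon^2}\le1/T$.

Suppose neither event occurs. Let $\hat F$ be the empirical distribution of a complete block of $a$ before erasure. For every $\tau$, the block's $h'$-average after erasure is at least $\hat F[\min(h',\tau)]-(c_a+\varepsilon)\tau$. It is therefore at least $v_{(\hat F,c_a)}(h')-\varepsilon$. If the record were bad, some $h'$ would have an offending block for every action. These blocks would give $V^*(h')-\hat V_m(h')>\Delta_m+\varepsilon$, a contradiction.

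The policy uses the rules of Lemma 3, so its own record is good with probability at least $1-2/T$. It selects actions for $m$ rounds at a time. It always chooses the action whose lowest block average of outcomes so far is highest, with untried actions first.

By the Azuma–Hoeffding inequality, except with probability $1/T$, every complete block has outcome average at least its $h$-average minus $\varepsilon$. Suppose this holds and the record is good. Then some action never has a complete block with outcome average below $u=V^*(h)-\Delta_m-3\varepsilon$. An action that does have such a block is never selected again. So all but $(K+1)m$ rounds lie in complete blocks with outcome average at least $u$. The exceptional events add at most $3$ to the regret. This proves part 1.

**Part 2.** Fix a policy. Nature draws $m$ points from each $F_a$ and chooses $h$ that maximizes $V^*(h)-\hat V_m(h)$ to within $\varepsilon$. Let $(P_a,0)$ be the trimmed version of $(\hat F_a,c_a-\varepsilon)$ for this $h$. Every agent has these $K$ additional actions, and outcomes are Bernoulli. By (2) and Lemma 1(c), for every rule $f$,

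$$P_a[h]\le\hat V_m(h)+\varepsilon,\qquad P_a[f]\ge\hat F_a[f]-c_a+\varepsilon. \tag{9}$$

Fix the policy's random bits. While agents use only the additional actions, each observation is described by a sample index or $\varnothing$, together with one bit. There are at most $(4Km)^T$ words of length less than $T$ in these symbols. For a fixed word $\omega$, let $f_\omega$ be the rule that the policy publishes after the corresponding observations.

This rule depends on at most $T$ of the sampled points, and the other points are independent of it. The assumption on $m$ implies $T\le\varepsilon m/2$. Hoeffding's inequality therefore gives

$$\mathbb P\big(\hat F_a[f_\omega]\le F_a[f_\omega]-\varepsilon\big)\le e^{-m\varepsilon^2/2}.$$

Let $E$ be the event that this happens for some $\omega$ and $a$. By a union bound, $\mathbb P(E)\le(4Km)^{T+1}e^{-m\varepsilon^2/2}\le\varepsilon$.

Outside $E$, (9) shows that $(P_a,0)$ strictly beats $a$ under every $f_\omega$. By induction on the round, agents use only the additional actions, and each round yields at most $\hat V_m(h)+\varepsilon$ in expectation.

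Let $R$ be the policy's worst-case regret over fixed sets of $K$ unknown actions. The trimmed known actions show that $R\ge0$. So for almost every realization of the samples,

$$\frac RT\ge\sup_{h'}\big(V^*(h')-\hat V_m(h')\big)_+-2\varepsilon-\mathbb P(E\mid\text{samples}).$$

Averaging over the samples gives $R\ge T(\Delta_m-3\varepsilon)$.

**The equivalence.** If $\Delta_m\to0$, part 1 with $m=\lceil\sqrt T\rceil$ gives $R_T=o(T)$. Conversely, for fixed $T$ and $\varepsilon$, the condition of part 2 holds for all large $m$. Thus $\limsup_m\Delta_m\le R_T/T+3\varepsilon$. If $R_T=o(T)$, letting $T\to\infty$ and $\varepsilon\to0$ gives $\Delta_m\to0$. □
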